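\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\F}{\mathfrak F}
\newcommand{\G}{\mathfrak G}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\D}{\mathcal D}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathrm N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tv}{\mathrm{TV}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}

\title{Simulation cost of likelihood-free Bayesian inference in regular i.i.d.\ models: one synthetic dataset per posterior draw}
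\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (\textsc{abc}) and related methods usually generate many synthetic datasets, each as large as the observed one, for every posterior draw. We determine how much simulation is needed when the model is accessible only through independent draws at chosen parameter values. Consider $n$ i.i.d.\ observations from a correctly specified model of fixed dimension. Assume differentiability in quadratic mean at a well-separated true parameter, nonsingular information, and a prior density that is continuous and positive there. We construct one sampler for all such models that simulates $n$ observations \emph{in total}, is given no summary statistics, and returns a draw whose law approaches the exact posterior in total variation. The constant is sharp. A sampler that is asymptotically exact for all smooth reparametrizations of one continuously differentiable model needs $(1-o(1))n$ simulations per independent draw, even in expectation. We also find the smallest worst-case limiting error attainable with $\gamma n$ simulations, $\gamma<1$. For nondegenerate exponential families whose unknown sufficient statistics lie in a bounded class, the guarantee can be made uniform if and only if the Rademacher complexity of the class vanishes; otherwise no finite budget suffices. Correct specification matters: for one-parameter families with a Lipschitz statistic on $[0,1]^d$, $d\ge3$, an arbitrarily small fixed misspecification raises the worst-case cost to $n^{d/2}$, up to logarithmic factors.

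\medskip\noindent
\emph{Keywords:} \textsc{abc}; Bernstein--von Mises theorem; integral probability semimetrics; Rademacher complexity; simulation budget.
\end{abstract}

\section{Introduction}\label{sec:intro}

Likelihood-free inference is designed for models that can be simulated but whose densities cannot be evaluated. Its prototype, rejection \textsc{abc}, pairs each proposed parameter with a synthetic dataset and keeps the proposals whose datasets resemble the observed one. Resemblance is measured through summary statistics, or through a discrepancy between empirical distributions \citep{park,bernton}. When the simulator is expensive, the main cost is the number of observations it must produce. Two questions then arise together: can the exact posterior be recovered, and how much simulation does this take?

Available theory mostly concerns the accuracy of particular algorithms. For summary-based \textsc{abc}, \citet{frazier18} and \citet{lifa} describe the limiting posterior, which retains only the information in the summaries. \citet{lifb} show that, given the summaries and a good proposal, regression adjustment recovers this partial posterior with acceptance probability tending to one. \citet{frazier20} studies the efficiency of minimum distance \textsc{abc}. More recent results cover neural posterior estimation \citep{frazier24}, learned summaries \citep{litang} and nonparametric rates \citep{nguyen}. In econometrics, indirect inference with $m$ simulated observations per parameter value inflates the variance by the factor $1+n/m$ \citep{gmr}, and rich auxiliary models or discriminators give efficient point estimates when $m/n\to\infty$ \citep{gallant,kaji}. Lower bounds on the number of simulations are known for likelihood-free testing \citep{gerber}. To our knowledge, the number required for posterior sampling has not been determined.

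Our starting point is the work of \citet{lda}. They prove that \textsc{abc} posteriors based on an integral probability semimetric (\textsc{ips}) concentrate, uniformly over data generating processes, when the Rademacher complexity of the underlying function class vanishes. Their synthetic datasets have size $n$, and they close by asking what can be done with synthetic samples of sublinear size. We take up this question for arbitrary algorithms, counting every simulated observation, including those spent on pilot runs and on learning summaries.

In regular, correctly specified i.i.d.\ models of fixed dimension, the answer is one synthetic dataset per posterior draw. Theorem~\ref{thm:upper} gives a sampler that simulates $n$ observations altogether, the cost of a single \textsc{abc} proposal, and whose output approaches the full-data posterior in total variation. Its assumptions are those of the Bernstein--von Mises theorem, with identifiability measured by an \textsc{ips}. With a smaller budget $m\to\infty$, the same sampler returns the Gaussian limit of the posterior with covariance inflated by $n/m$. Theorem~\ref{thm:lower} shows that this is optimal in total variation, already among the reparametrizations of one continuously differentiable model. In particular, a budget $o(n)$ forces a worst-case limiting error equal to one.

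Section~\ref{sec:uniform} identifies the role of the Rademacher complexity. For exponential families with unknown sufficient statistics in a bounded class, Theorem~\ref{thm:uniform} gives a dichotomy. If the complexity of the class vanishes, however slowly, then $n$ simulations suffice uniformly. If it does not, no finite budget does. The condition used by \citet{lda} as a sufficient one for \textsc{abc} is thus, in this setting, necessary for every algorithm. Theorem~\ref{thm:miss} treats the Lipschitz class behind the Wasserstein-1 distance on $[0,1]^d$, $d\ge3$, and shows that misspecification raises the worst-case cost to $n^{d/2}$ up to logarithms.

The sampler combines familiar ideas. Simulation noise is used as posterior noise, as in regression adjustment \citep{beaumont} and the reverse sampler \citep{forneron}. Summaries are learned in a pilot run \citep{fearnhead}, by finite differences as in \citet{charnock}. The last step is a Robbins--Monro recursion in the averaged form studied by \citet{lai}. What is new is that the whole preparation can be done with $o(n)$ simulations, without knowing any modulus of smoothness of the model, and that the resulting total cannot be reduced. Section~\ref{sec:discussion} discusses the scope of the results, and the proofs are in the appendices.

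\section{Likelihood-free samplers and Rademacher complexity}\label{sec:setup}

Let $\Y$ be a Polish space and let $y_{1:n}$ be i.i.d.\ from $\mu^*\in\mathcal P(\Y)$. The model $\{\mu_\theta:\theta\in\Theta\subseteq\R^p\}$ has jointly measurable densities $q_\theta$ with respect to a $\sigma$-finite measure. The prior is $\pi$ and the exact posterior is $\pi_n(\cdot\mid y_{1:n})$. We write $\mu f=\int f\,d\mu$, denote empirical distributions by $\hat\mu_{x_{1:n}}$, and set $\|P-Q\|_\tv=\sup_A|P(A)-Q(A)|$.

\begin{definition}[Likelihood-free sampler]\label{def:sampler}
A sampler is a randomized algorithm that is given $\Theta$, $\pi$ and $y_{1:n}$, and accesses the model only through \emph{calls}. At call $t$ it chooses $\theta_t$, as a measurable function of all it has seen, and receives one fresh observation $z_t\sim\mu_{\theta_t}$. A call outside $\Theta$ returns a fixed point of $\Y$. The sampler eventually stops and outputs a point of $\R^p$. If $Q_n(\cdot\mid y_{1:n})$ is the law of the output given the data, the \emph{error} is
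\[
e_n=\E\,\|Q_n(\cdot\mid y_{1:n})-\pi_n(\cdot\mid y_{1:n})\|_\tv .
\]
For a sampler that outputs $K$ points, their joint law is compared with the $K$-fold product of the posterior.
\end{definition}

The definition covers rejection, Markov chain and sequential \textsc{abc}, synthetic likelihood, and neural methods trained on simulations. One synthetic dataset of the usual size costs $n$ calls. Other computation is not counted.

\begin{example}[Unknown offset]\label{ex:gauss}
Let $\mu_\theta=\N(\theta-a,1)$, where $a$ is hidden in the simulator. Under a flat prior the posterior is $\N(\bar y+a,1/n)$. After $m$ calls at any $\theta_0$, the quantity $\theta_0+\bar y-\bar z$ has law $\N(\bar y+a,1/m)$ given the data, so it is a posterior draw when $m=n$. Conversely, a posterior draw minus $\bar y$ is an unbiased estimate of $a$ with variance $1/n$, and such an estimate requires $n$ calls. Section~\ref{sec:main} extends both observations to regular models, where no sufficient statistic is available.
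\end{example}

\begin{definition}[\textsc{ips} and Rademacher complexity]
For a class $\F$ of bounded measurable functions, set $\D_\F(\mu_1,\mu_2)=\sup_{f\in\F}|\mu_1f-\mu_2f|$ and
\[
\Rad_n(\F)=\sup_{\mu\in\mathcal P(\Y)}\E\sup_{f\in\F}\Bigl|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Bigr|,
\]
where the $x_i$ are i.i.d.\ from $\mu$ and the $\epsilon_i$ are independent uniform signs.
\end{definition}

To ensure measurability, all classes are countable or separable in the supremum norm.

\begin{lemma}[\citealp{wainwright}, Theorem 4.10 and its proof]\label{lem:rad}
If $\F$ is bounded by $b$ and $x_{1:n}$ is i.i.d.\ from $\mu$, then $\E\,\D_\F(\hat\mu_{x_{1:n}},\mu)\le2\Rad_n(\F)$ and, for $\delta>0$,
\[
\Pb\{\D_\F(\hat\mu_{x_{1:n}},\mu)>2\Rad_n(\F)+\delta\}\le\exp\{-n\delta^2/(2b^2)\}.
\]
\end{lemma}

\section{Simulation cost of a posterior draw}\label{sec:main}

Fix a class $\F_0$, bounded by one, such that $\D_{\F_0}$ is a metric on $\mathcal P(\Y)$ and $\Rad_n(\F_0)=O(n^{-\kappa})$ for some $\kappa>0$. Such a class always exists; see Section~\ref{sec:valid}. We use the following assumptions.
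\begin{enumerate}[(I)]
\item $\mu^*=\mu_{\theta^*}$ for an interior point $\theta^*$ of $\Theta$. There is a score $s\in L^2(\mu^*)^p$, with nonsingular information $I=\mu^*(ss^\top)$, such that
\begin{equation}\label{eq:dqm}
\bigl\|\sqrt{q_{\theta^*+h}}-\sqrt{q_{\theta^*}}-\tfrac12h^\top s\sqrt{q_{\theta^*}}\bigr\|_2=o(|h|)\qquad(h\to0).
\end{equation}
\item Near $\theta^*$, the prior has a continuous and positive density.
\item $\inf_{|\theta-\theta^*|\ge\delta}\D_{\F_0}(\mu_\theta,\mu^*)>0$ for every $\delta>0$.
\item Near $\theta^*$, the map $\theta\mapsto\sqrt{q_\theta}$ is continuously differentiable in $L^2$.
\end{enumerate}
Assumption (IV) is used only for the lower bound. By (III) and Lemma~\ref{lem:rad}, there are uniformly consistent tests of $\theta^*$ against $\{|\theta-\theta^*|\ge\delta\}$. Hence, under (I)--(III), the Bernstein--von Mises theorem \citep[Theorem 10.1]{vdv} gives
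\begin{equation}\label{eq:bvm}
\E\,\|\pi_n(\cdot\mid y_{1:n})-\N(\hat\theta_n,I^{-1}/n)\|_\tv\to0,\qquad\hat\theta_n=\theta^*+I^{-1}\hat\mu_{y_{1:n}}s .
\end{equation}
The sampler knows none of $\theta^*$, $s$ and $I$.

\subsection{One synthetic dataset suffices}

\begin{algo}\label{alg}
The inputs are a budget $m$, two function classes $\F$ and $\G_m$, and a radius $r=r_m$. Set $\ell=\lfloor m^{1/4}\rfloor$ and $T=m-\ell^2-(p+1)\ell$.
\begin{enumerate}[1.]
\item \emph{Pilot.} Draw $\ell$ values from the prior and make $\ell$ calls at each. Let $\theta_0$ be the value whose synthetic sample is closest to $y_{1:\ell}$ in $\D_\F$.
\item \emph{Summary.} Make $\ell$ calls at $\theta_0$, and $\ell$ calls at each of the $p$ points obtained by increasing one coordinate of $\theta_0$ by $r$. Let $\hat\mu_0,\hat\mu_1,\dots,\hat\mu_p$ be the empirical distributions. For $j=1,\dots,p$, let $g_j$ maximize over $\G_m$, up to $1/m$,
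\begin{equation}\label{eq:crit}
g\mapsto2r^{-1}(\hat\mu_jg-\hat\mu_0g)-\var_{\hat\mu_0}(g).
\end{equation}
With $\mathbf g=(g_1,\dots,g_p)^\top$, set $\hat I=\cov_{\hat\mu_0}(\mathbf g)+m^{-1}\Id$ and $\psi=\hat I^{-1}\mathbf g$. Let $\bar\psi$ be the average of $\psi(y_i)$ over $\ell<i\le n$.
\item \emph{Refinement.} Set $\theta_1=\theta_0$. For $t=1,\dots,T$, make one call at $\theta_t$, receive $z_t$, and compute
\[
u_t=\frac1t\sum_{i=1}^t\{\theta_i+\bar\psi-\psi(z_i)\}.
\]
If $t\le T/2$, let $\theta_{t+1}$ be the projection of $u_t$ on the closed ball of radius $r$ about $\theta_0$. Otherwise let $\theta_{t+1}=\theta_t$. Output $u_T+\xi/(\sqrt m\log m)$, with $\xi\sim\N(0,\Id)$ independent.
\end{enumerate}
\end{algo}

The algorithm makes exactly $m$ calls, of which Steps 1 and 2 take $O(\sqrt m)$. Step 1 is discrepancy-based \textsc{abc} with very short synthetic samples. Step 2 estimates the score. Step 3 imitates Example~\ref{ex:gauss}, and moves the simulation point towards $\theta^*$ so that no call is wasted. The final perturbation removes lattice effects.

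For the \emph{default tuning}, fix a sequence of sets generating the Borel $\sigma$-field of $\Y$. Take $\F=\F_0$ and $r_m=(\log m)^{-2}$. Let $\G_m$ consist of the functions that are bounded by $(\log m)^{1/2}$ and measurable with respect to the first $\lfloor\log\log m\rfloor$ of these sets. Then \eqref{eq:crit} is a concave quadratic program in at most $\log m$ variables. None of these choices depends on the model.

\begin{theorem}\label{thm:upper}
Assume (I)--(III), and let $m=m_n\to\infty$ with $m=O(n)$. Algorithm~\ref{alg} with the default tuning satisfies
\begin{equation}\label{eq:main}
\E\,\|Q_n(\cdot\mid y_{1:n})-\N(\hat\theta_n,I^{-1}/m)\|_\tv\to0 .
\end{equation}
In particular, $e_n\to0$ when $m=n$. For fixed $K$, the same holds for $K$ draws obtained from $K$ independent runs, at a total cost of $Kn$ calls.
\end{theorem}

The score may be estimated arbitrarily slowly, since (I) imposes no smoothness in the data variable. This does no harm, because the same $\psi$ is applied to the observed and the synthetic data. Its estimation error multiplies a difference that is already of order $m^{-1/2}$.

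\subsection{Smaller budgets do not suffice}

For $\gamma\in(0,1)$, put $c_\gamma=p\log(1/\gamma)/(1-\gamma)$ and
\[
\tau_p(\gamma)=\|\N(0,\Id)-\N(0,\gamma^{-1}\Id)\|_\tv=\Pb(\gamma c_\gamma<\chi^2_p\le c_\gamma).
\]
By \eqref{eq:bvm} and \eqref{eq:main}, Algorithm~\ref{alg} with $\lfloor\gamma n\rfloor$ calls has limiting error $\tau_p(\gamma)$. For instance, $\tau_2(1/2)=1/4$, and $\tau_p(\gamma)\to1$ as $\gamma\to0$.

A lower bound must involve more than one model, since a sampler could have any single model built in. It is enough to hide the parametrization. Given a model satisfying (I)--(IV), fix a ball $U$ about $\theta^*$ whose closure lies in the interior of $\Theta$ and in the neighborhoods of (II) and (IV). Let $\mathcal R$ be the set of models $\theta\mapsto\mu_{\Phi(\theta)}$, where $\Phi$ is a smooth diffeomorphism of $\R^p$ equal to the identity outside $U$. All these models satisfy (I)--(III) with the same $\mu^*$ and $\pi$.

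\begin{theorem}\label{thm:lower}
Assume (I)--(IV). Consider any sequence of samplers, which may depend on $\mathcal R$ and $\mu^*$.
\begin{enumerate}[(i)]
\item If the samplers make at most $\gamma n$ calls, with $\gamma\in(0,1)$, then
\[
\sup_{\mathcal R}\ \limsup_{n\to\infty}e_n\ge\tau_p(\gamma).
\]
\item Fix $K\ge1$ and let the samplers output $K$ points. If, for every model in $\mathcal R$, the expected number of calls is at most $m_n$ and $e_n\to0$, then $\liminf_nm_n/n\ge K$.
\end{enumerate}
\end{theorem}

Both theorems keep the model fixed as $n$ grows, so they match. Part (ii) shows that neither random stopping nor sharing simulations among draws lowers the leading cost. In particular, a surrogate posterior trained on $O(n)$ simulated observations cannot supply arbitrarily many draws that are jointly asymptotically exact throughout $\mathcal R$.

\subsection{Validity of the assumptions}\label{sec:valid}

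Assumption (I) concerns the single point $\theta^*$ and requires no rate in \eqref{eq:dqm}. Both \eqref{eq:dqm} and (IV) hold if $\sqrt{q_\theta(x)}$ is continuously differentiable in $\theta$ for every $x$ and the information matrix is finite and continuous; see Lemma 7.6 of \citet{vdv} and its proof. Assumption (III) is the well-separation condition that \citet{lda} use for concentration in the parameter space.

\begin{example}[Choice of $\F_0$]
Every Polish space has a convergence-determining sequence of continuous functions $\phi_j$ bounded by one. The class $\F_0=\{2^{-j}\phi_j:j\ge1\}$ satisfies $\Rad_n(\F_0)\le n^{-1/2}$, and $\D_{\F_0}$ metrizes weak convergence. On $\R^d$, the maximum mean discrepancy with a Gaussian kernel has the same properties. For either choice, (III) holds whenever $\Theta$ is compact and $\theta\mapsto\mu_\theta$ is injective and weakly continuous.
\end{example}

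\section{Uniform guarantees and misspecification}\label{sec:uniform}

\subsection{Vanishing Rademacher complexity is necessary and sufficient}

The convergence in Theorem~\ref{thm:upper} is not uniform over models, because the informative features of the data may be arbitrarily hard to find. To isolate this difficulty, suppose that sufficient statistics exist and are known to lie in a class $\F$ bounded by one. Let $\Theta$ be the closed unit ball of $\R^p$, with the uniform prior, and let
\begin{equation}\label{eq:exp}
d\mu_\theta=\exp\{\theta^\top f-\Lambda(\theta)\}\,d\nu,\qquad f\in\F^p,\quad\nu\in\mathcal P(\Y),\quad\cov_\nu(f)\succeq\sigma^2\Id .
\end{equation}
Let $\mathcal E(\F,p,\sigma)$ be the set of all such models together with data distributions $\mu^*=\mu_{\theta^*}$, $|\theta^*|\le1/2$. The sampler may know $\F$, $p$ and $\sigma$, but not $f$, $\nu$ or $\theta^*$. A supremum over an empty set is zero.

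\begin{theorem}\label{thm:uniform}
For a class $\F$ bounded by one, the following are equivalent.
\begin{enumerate}[(i)]
\item $\Rad_n(\F)\to0$.
\item For all $p\ge1$ and $\sigma>0$, there are samplers making $n$ calls with $\sup_{\mathcal E(\F,p,\sigma)}e_n\to0$.
\item For every $\sigma>0$, there are finite numbers $m_n$ and samplers making at most $m_n$ calls with $\sup_{\mathcal E(\F,1,\sigma)}e_n\to0$.
\end{enumerate}
\end{theorem}

The sampler in (ii) is Algorithm~\ref{alg} with $\G_m=\F$. The sequence $m_n$ in (iii) may grow at any speed, so there is no intermediate regime between one synthetic dataset and impossibility. Proposition~\ref{prop:master} gives conditions for \eqref{eq:main} to hold uniformly outside exponential families.

\subsection{The Wasserstein-1 class under misspecification}

Let $\Y=[0,1]^d$ with $d\ge3$, and let $\F_{\rm Lip}$ be the class of $1$-Lipschitz functions bounded by one. Its Rademacher complexity is of order $n^{-1/d}$. This rate enters the concentration bound of \citet{lda} for Wasserstein \textsc{abc}. By Theorem~\ref{thm:uniform}, it does not affect the leading simulation cost when the model is correct.

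Now let $\mathcal M(d,\varepsilon)$ consist of the models \eqref{eq:exp} with $p=1$, $f\in\F_{\rm Lip}$, $\nu$ the Lebesgue measure and $\sigma=1/8$, together with all data distributions $\mu^*$ whose densities take values in $[1-\varepsilon,1+\varepsilon]$. The target is still the exact posterior of the assumed model. For $\varepsilon=0$ the model is correct and $n$ calls suffice.

\begin{theorem}\label{thm:miss}
Fix $d\ge3$ and $0<\varepsilon\le10^{-3}$.
\begin{enumerate}[(i)]
\item If the expected number of calls is at most $m_n=o(n^{d/2})$ throughout $\mathcal M(d,\varepsilon)$, then $\liminf_n\sup_{\mathcal M(d,\varepsilon)}e_n\ge1/2$.
\item There are samplers making $O(n^{d/2}(\log n)^{d+2})$ calls with $\sup_{\mathcal M(d,\varepsilon)}e_n\to0$.
\end{enumerate}
\end{theorem}

Under misspecification, the error in the learned summary multiplies a difference that does not vanish, and the cancellation behind Theorem~\ref{thm:upper} is lost. The cost $n^{d/2}$ is the sample size at which the Rademacher complexity of $\F_{\rm Lip}$ falls to the posterior scale $n^{-1/2}$. We claim this correspondence only for the Lipschitz class.

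\section{Discussion}\label{sec:discussion}

Our results answer the question of \citet{lda} on sublinear simulation for regular i.i.d.\ models. Short synthetic samples are enough to locate the parameter and to learn efficient summaries. Reproducing the posterior uncertainty then takes $n$ synthetic observations per draw. For exponential families, the Rademacher complexity decides whether this can be done uniformly.

The results are asymptotic in fixed dimension. The tuning of Algorithm~\ref{alg} was chosen to avoid any knowledge of the model, and we have not studied its finite-sample performance. The lower bounds concern black-box access and need not hold when the simulator is a known smooth function of controllable seeds. Natural next problems are the dependence of the lower-order cost on $p$, nonidentifiable models, and dependent data, for which cost would be the total length of the simulated trajectories.

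\appendix

\section{Auxiliary results}\label{app:aux}

Constants $C$ do not depend on $n$ and may change from line to line. Without a subscript, $\var$, $\cov$ and $\sd$ refer to $\mu_{\theta^*}$. We first analyze Step 3 with deterministic inputs.

\begin{lemma}\label{lem:refine}
Let the model, $\theta^*$, the inputs $T,\theta_0,r,\psi,\bar\psi$ of Step 3, and a symmetric matrix $\Sigma$ depend on $m$. Suppose that $T/m\to1$, $|\theta_0-\theta^*|\le r\le1$, $\|\psi\|_\infty=O(\log m)$, and that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$. Suppose that, for some $\eta\to0$, every $\theta$ with $|\theta-\theta_0|\le r$ lies in $\Theta$ and satisfies
\begin{equation}\label{eq:lin}
|\mu_\theta\psi-\mu_{\theta^*}\psi-(\theta-\theta^*)|\le\eta|\theta-\theta^*|,\qquad\|\cov_{\mu_\theta}(\psi)-\Sigma\|\le\eta .
\end{equation}
If $\Delta=\bar\psi-\mu_{\theta^*}\psi=O(m^{-1/2})$, then the law of the output is within $o(1)$ of $\N(\theta^*+\Delta,\Sigma/m)$ in total variation.
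\end{lemma}

\begin{proof}
Passing to subsequences, assume that $\Sigma\to\Sigma_\infty$. Put $T_1=\lfloor T/2\rfloor$ and
\[
X_t=\sum_{i\le t}\{\psi(z_i)-\mu_{\theta_i}\psi\},\qquad\rho_i=\mu_{\theta_i}\psi-\mu_{\theta^*}\psi-(\theta_i-\theta^*).
\]
Then $X_t$ is a martingale with $\E|X_t|\le C\sqrt t$, and
\begin{equation}\label{eq:identity}
u_t-\theta^*=\Delta-\frac{X_t}t-\frac1t\sum_{i\le t}\rho_i .
\end{equation}
Let $a_t=\E|\theta_t-\theta^*|$. Projection on a ball containing $\theta^*$ does not increase the distance to $\theta^*$. Hence $a_1\le1$ and, for $t\le T_1$,
\[
a_{t+1}\le|\Delta|+Ct^{-1/2}+\frac\eta t\sum_{i\le t}a_i .
\]
When $\eta\le1/8$, induction gives $a_t\le2|\Delta|+C't^{-1/2}$ for $t\le T_1+1$, with $C'=\max(1,4C)$. Since $\theta_t$ is constant afterwards, the same bound with $\sqrt2\,C'$ holds for all $t\le T$. Therefore
\[
\E\Bigl|\frac1T\sum_{i\le T}\rho_i\Bigr|\le C\eta(|\Delta|+T^{-1/2})=o(m^{-1/2}).
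\]
By \eqref{eq:identity}, $\sqrt m$ times the difference between the output and $\theta^*+\Delta$ equals $Z_1+Z_2$, where
\[
Z_1=-\frac{\sqrt m}T\Bigl(X_{T_1}+\sum_{i\le T}\rho_i\Bigr),\qquad Z_2=-\frac{\sqrt m}T(X_T-X_{T_1})+\frac\xi{\log m}.
\]
The variable $Z_1$ is a function of $z_{1:T_1}$. The rescaled martingale increments are $O(m^{-1/2}\log m)$, and by \eqref{eq:lin} their conditional covariances up to time $T_1$ sum to $\Sigma_\infty/2+o(1)$. The martingale central limit theorem gives $Z_1\rightsquigarrow\N(0,\Sigma_\infty/2)$.

Given $z_{1:T_1}$, the variable $Z_2$ is $\xi/\log m$ plus a sum of $T-T_1$ centered i.i.d.\ vectors of size $O(m^{-1/2}\log m)$. For any Borel set $A$, the function $x\mapsto\Pb(x+\xi/\log m\in A)$ has third derivatives bounded by $C(\log m)^3$. Replace the summands one at a time by Gaussian vectors with the same covariance. By Taylor's formula, this changes the conditional probability of $\{Z_2\in A\}$ by at most $C(\log m)^6/\sqrt m$. The conditional covariance of $Z_2$ tends to $\Sigma_\infty/2$ uniformly in $z_{1:T_1}$. Thus the conditional law of $Z_2$ tends uniformly to $\N(0,\Sigma_\infty/2)$ in total variation.

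It follows that the law of $Z_1+Z_2$ is within $o(1)$ of the law of $Z_1$ convolved with $\N(0,\Sigma_\infty/2)$. The density of this convolution converges pointwise to that of $\N(0,\Sigma_\infty)$. Scheff\'e's lemma completes the proof.
\end{proof}

The next result allows the model to change with $n$, and so yields uniform statements.

\begin{proposition}\label{prop:master}
Let $m\to\infty$ with $m=O(n)$. Let $\F$ be bounded by one and $\G_m$ by $B_m\ge1$, and suppose that
\begin{equation}\label{eq:tuning}
r_m\ge(\log m)^{-2},\qquad B_m^2r_m\to0,\qquad\{\Rad_\ell(\F)+\Rad_\ell(\G_m)\}/r_m\to0 .
\end{equation}
Let the model and $\theta^*$ depend on $n$ and satisfy (I). Assume the following, for a fixed $c_0>0$ and a fixed bounded nondecreasing function $\omega$ with $\omega(0+)=0$.
\begin{enumerate}[(a)]
\item The ball of radius $c_0$ about $\theta^*$ lies in $\Theta$, and the prior has density at least $c_0$ on it. The eigenvalues of $I$ lie in $[c_0,1/c_0]$. The left side of \eqref{eq:dqm} is at most $|h|\omega(|h|)$ for $|h|\le c_0$.
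\item $\D_\F(\mu_\theta,\mu^*)\ge c_0\min(|\theta-\theta^*|,1)$ for all $\theta\in\Theta$.
\item $\max_j\inf_{g\in\G_m}\sd(g-s_j)\to0$.
\end{enumerate}
Then Algorithm~\ref{alg} satisfies \eqref{eq:main}.
\end{proposition}

\begin{proof}
Write $B=B_m$, and note that $B=O(\log m)$ by \eqref{eq:tuning}. The score has mean zero. For $|h|\le c_0$, let $w_h=\sqrt{q_{\theta^*+h}}-\sqrt{q_{\theta^*}}$. Then $\|w_h\|_2\le C|h|$ and $q_{\theta^*+h}-q_{\theta^*}=2w_h\sqrt{q_{\theta^*}}+w_h^2$. Hence $\|q_{\theta^*+h}-q_{\theta^*}\|_1\le C|h|$. Integrating the same identity against $g-\mu_{\theta^*}g$ gives, for bounded $g$,
\begin{equation}\label{eq:expand}
|\mu_{\theta^*+h}g-\mu_{\theta^*}g-h^\top\cov(s,g)|\le C|h|\bigl\{\omega(|h|)\sd(g)+\|g\|_\infty|h|\bigr\}.
\end{equation}

\emph{Step 1.} Put $\delta_\ell=2\Rad_\ell(\F)+\ell^{-1/4}$. By Lemma~\ref{lem:rad}, outside an event of probability $(\ell+1)e^{-\sqrt\ell/2}$, all $\ell+1$ empirical distributions in Step 1 are within $\delta_\ell$ of their population versions. By (a), some proposal lies within $\ell^{-1/(2p)}$ of $\theta^*$, except with probability at most $(1-C^{-1}\ell^{-1/2})^\ell\to0$. On these events,
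\[
\D_\F(\mu_{\theta_0},\mu^*)\le C\ell^{-1/(2p)}+4\delta_\ell=o(r).
\]
By (b), $|\theta_0-\theta^*|\le r$ with probability tending to one. We work on this event, on which all later calls are within $2r$ of $\theta^*$.

\emph{Step 2.} Given $\theta_0$, the $\D_{\G_m}$-distance of each $\hat\mu_j$ from its population version has mean at most $2\Rad_\ell(\G_m)=o(r)$. By the contraction inequality and the identity $4gg'=(g+g')^2-(g-g')^2$, the class of products of two members of $\G_m$ has Rademacher complexity at most $CB\Rad_\ell(\G_m)=o(1)$. Replacing $\mu_{\theta_0}$ by $\mu^*$ changes covariances by at most $CB^2r=o(1)$. Thus
\begin{equation}\label{eq:cov}
\sup_{g,g'\in\G_m}|\cov_{\hat\mu_0}(g,g')-\cov(g,g')|=o_\Pb(1).
\end{equation}
Apply \eqref{eq:expand} at the two points that define the $j$th finite difference. Uniformly over $g\in\G_m$, the criterion \eqref{eq:crit} is then within $o_\Pb(1)\{1+\sd(g)\}$ of
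\[
2\cov(s_j,g)-\var(g)=I_{jj}-\var(g-s_j).
\]
Comparing $g_j$ with an approximation of $s_j$ from (c) gives
\[
\var(g_j-s_j)\le o_\Pb(1)\{1+\sd(g_j-s_j)\},
\]
so $\sd(g_j-s_j)=o_\Pb(1)$. By \eqref{eq:cov}, $\hat I-I=o_\Pb(1)$. Therefore $\|\psi\|_\infty=O_\Pb(B)$ and
\begin{equation}\label{eq:psi}
\cov(\psi-I^{-1}s)=o_\Pb(1).
\end{equation}
In particular, $\cov(\psi,s)=\Id+o_\Pb(1)$ and $\cov(\psi)=I^{-1}+o_\Pb(1)$. Together with \eqref{eq:expand} and $B^2r\to0$, this gives \eqref{eq:lin} with $\Sigma=I^{-1}$ and $\eta=o_\Pb(1)$.

\emph{Step 3.} The function $\psi$ is independent of $y_{\ell+1:n}$. By \eqref{eq:psi} and Chebyshev's inequality, $\Delta$ is within $o_\Pb(n^{-1/2})$ of the average of $I^{-1}s(y_i)$ over $\ell<i\le n$. Since $\ell=o(n)$,
\[
\theta^*+\Delta=\hat\theta_n+o_\Pb(n^{-1/2}),\qquad\Delta=O_\Pb(n^{-1/2})=O_\Pb(m^{-1/2}).
\]
On events of probability arbitrarily close to one, the hypotheses of Lemma~\ref{lem:refine} therefore hold with deterministic bounds. The lemma applies to every sequence of inputs obeying these bounds, so its conclusion is uniform over them. Hence, given the data and Steps 1--2, the law of the output is within $o_\Pb(1)$ of $\N(\hat\theta_n,I^{-1}/m)$. Averaging over Steps 1--2 and using the convexity of total variation proves \eqref{eq:main}.
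\end{proof}

\begin{lemma}\label{lem:expbvm}
Consider a model \eqref{eq:exp} and any $\mu^*$ such that $\mu^*f=\mu_{\theta^*}f$ for some $|\theta^*|\le1/2$. Then \eqref{eq:bvm} holds with $s=f-\mu_{\theta^*}f$ and $I=\cov(f)$. The convergence is uniform for fixed $p$ and $\sigma$.
\end{lemma}

\begin{proof}
On $\Theta$ we have $d\mu_\theta/d\nu\ge e^{-2\sqrt p}$. Hence the Hessian of $\Lambda$, which is $\cov_{\mu_\theta}(f)$, has eigenvalues in $[e^{-2\sqrt p}\sigma^2,p]$. The third derivatives of $\Lambda$ are uniformly bounded. Put $S=\sqrt n\,\hat\mu_{y_{1:n}}s$, so that $\E|S|^2\le p$. In the coordinate $h=\sqrt n(\theta-\theta^*)$, the posterior density is proportional to
\[
\exp\{h^\top S-h^\top Ih/2+O(|h|^3/\sqrt n)\}
\]
on a set containing $\{|h|\le\sqrt n/2\}$, and vanishes elsewhere. By the lower bound on the Hessian, this function is at most $\exp(|h||S|-|h|^2/C)$. Dominated convergence, applied for bounded $S$, gives the claim.
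\end{proof}

\section{Proofs of the theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We check the hypotheses of Proposition~\ref{prop:master}. Members of $\G_m$ are constant on at most $\log m$ cells and bounded by $B_m=(\log m)^{1/2}$. The Cauchy--Schwarz inequality gives $\Rad_\ell(\G_m)\le(\log m)/\sqrt\ell$, so \eqref{eq:tuning} holds. Condition (a) follows from (I) and (II). Condition (c) follows by truncating $s_j$ and applying martingale convergence in $L^2(\mu^*)$.

For (b), inequality \eqref{eq:expand} gives
\[
\D_{\F_0}(\mu_{\theta^*+h},\mu^*)=\|h\|_0+o(|h|),\qquad\|h\|_0=\sup_{f\in\F_0}|\mu^*(f\,h^\top s)|.
\]
Suppose that $\|h\|_0=0$ for some $h\ne0$. The function $h^\top s$ has mean zero and is nonzero, because $I$ is nonsingular. Its normalized positive and negative parts are then $\mu^*$-densities of two different probability measures at $\D_{\F_0}$-distance zero, which is impossible. Thus $\|\cdot\|_0$ is a norm, and (b) holds near $\theta^*$ for small $c_0$. Assumption (III) extends (b) to all of $\Theta$, after decreasing $c_0$. This proves \eqref{eq:main}, and the other claims follow from \eqref{eq:bvm}.
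\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the output of the sampler to estimate a hidden shift. Averaging over shifts is Le Cam's device for excluding superefficiency \citep[Section 8.6]{vdv}. Completing the information of an adaptive design by an extra Gaussian observation follows \citet{armstrong}.

Let $s_\theta$ and $I(\theta)$ be the score and information at $\theta\in U$. Fix $\epsilon>0$ and a closed ball $U_\epsilon\subset U$ about $\theta^*$ on which $I(\theta)\preceq(1+\epsilon)I$. Let $\chi:\R^p\to[0,1]$ be smooth, zero outside $U_\epsilon$, and equal to one near $\theta^*$. For $a$ in a small open ball $A$ about the origin, $\theta\mapsto\theta-\chi(\theta)a$ is a diffeomorphism that maps $U_\epsilon$ onto itself and is a translation near $\theta^*+a$. The model
\[
\mu^a_\theta=\mu_{\theta-\chi(\theta)a}
\]
belongs to $\mathcal R$ and has true parameter $\theta^*+a$, score $s$ and information $I$. By \eqref{eq:bvm}, for each fixed $a$ its posterior approaches $\N(\hat\theta_n+a,I^{-1}/n)$. Neither $\hat\theta_n$ nor the law of the data depends on $a$. Let $\Pb_a$ be the joint law of the data, the sampler's randomness and the answers to its calls.

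\emph{Likelihood expansion.} Fix $a\in A$, $v\in\R^p$ and $L<\infty$, and keep only the first $\lfloor Ln\rfloor$ calls. Put $\chi_t=\chi(\theta_t)$, with $\chi_t=0$ after the sampler stops, and $\vartheta_t=\theta_t-\chi_ta$. Terms with $\chi_t=0$ are omitted from all sums. Define
\[
S_n=-n^{-1/2}\sum_t\chi_ts_{\vartheta_t}(z_t),\qquad V_n=n^{-1}\sum_t\chi_t^2I(\vartheta_t).
\]
We claim that the likelihood ratio of $\Pb_{a+v/\sqrt n}$ to $\Pb_a$ satisfies
\begin{equation}\label{eq:lan}
\log\mathcal L_n(v)=v^\top S_n-\tfrac12v^\top V_nv+o_{\Pb_a}(1).
\end{equation}
By (IV) and compactness, the expansion \eqref{eq:dqm} holds uniformly at all points of $U_\epsilon$, and $|s_\theta|^2$ is uniformly integrable under $\mu_\theta$ for $\theta\in U_\epsilon$. Let $h_t=-\chi_tv/\sqrt n$ and
\[
W_t=2\bigl[\{q_{\vartheta_t+h_t}(z_t)/q_{\vartheta_t}(z_t)\}^{1/2}-1\bigr].
\]
Given the past, and uniformly in it, $W_t-h_t^\top s_{\vartheta_t}(z_t)$ has second moment $o(1/n)$, and $W_t$ has mean
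\[
-\|\sqrt{q_{\vartheta_t+h_t}}-\sqrt{q_{\vartheta_t}}\|_2^2=-\tfrac14h_t^\top I(\vartheta_t)h_t+o(1/n).
\]
Orthogonality of martingale differences gives $\sum_tW_t=v^\top S_n-v^\top V_nv/4+o_{\Pb_a}(1)$. Uniform integrability gives $\sum_tW_t^2=v^\top V_nv+o_{\Pb_a}(1)$ and $\max_t|W_t|=o_{\Pb_a}(1)$. The sampler's choices contribute no factor to the likelihood ratio, so $\log\mathcal L_n(v)=2\sum_t\log(1+W_t/2)$. Taylor's formula now proves \eqref{eq:lan}.

\emph{Part (i).} Take $\epsilon$ with $(1+\epsilon)\gamma<1$, and set $L=\gamma$ and $J=(1+\epsilon)\gamma I$. Then $V_n\preceq J$. Let $\mathcal C$ be the closed centered ellipsoid on which the density of $\N(0,I^{-1})$ is at least that of $\N(0,J^{-1})$. With $\tilde\theta$ the output, put
\[
F_n(a)=\Pb_a\{\sqrt n(\tilde\theta-\hat\theta_n-a)\in\mathcal C\},
\]
and set $F_n=0$ outside $A$.

Fix $a\in A$. Enlarge the local experiment indexed by $v$ with an observation $\tilde z$ whose conditional law is $\N((J-V_n)^{1/2}v,\Id)$. The log-likelihood ratio becomes
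\[
v^\top\tilde S_n-\tfrac12v^\top Jv+o_{\Pb_a}(1),\qquad\tilde S_n=S_n+(J-V_n)^{1/2}\tilde z .
\]
Under $v=0$, write $\tilde z$ as a sum of $n$ i.i.d.\ Gaussian vectors. Then $\tilde S_n$ is the sum of a martingale difference array with total conditional covariance $J$ that satisfies Lindeberg's condition. Hence $\tilde S_n\rightsquigarrow S\sim\N(0,J)$, and the local alternatives are contiguous.

Every subsequence has a further subsequence along which $(\sqrt n(\tilde\theta-\hat\theta_n-a),\tilde S_n)$ converges in law under $v=0$ to some $(Z,S)$, with $Z$ in the one-point compactification of $\R^p$. Along it, Le Cam's third lemma and the portmanteau theorem give, for every $v$,
\[
\limsup_nF_n(a+v/\sqrt n)\le\E\bigl[\mathbf 1\{Z-v\in\mathcal C\}\,e^{v^\top S-v^\top Jv/2}\bigr].
\]
Integrate over $v$ with respect to $\lambda=\N(0,bJ^{-1})$, $b>0$. Given $S$, the measure $e^{v^\top S-v^\top Jv/2}\lambda(dv)$ is a multiple of a Gaussian law with covariance $J_b^{-1}$, where $J_b=(1+1/b)J$. Its total mass has expectation one. Anderson's lemma and Fatou's lemma therefore give, along the whole sequence,
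\[
\limsup_n\int F_n(a+v/\sqrt n)\,\lambda(dv)\le\N(0,J_b^{-1})(\mathcal C).
\]
Now average over $a\in A$. A translation by $v/\sqrt n$ changes the average of $F_n$ by $o(1)$. Using Fatou's lemma again and letting $b\to\infty$, we obtain
\[
\limsup_n\frac1{|A|}\int_AF_n(a)\,da\le\N(0,J^{-1})(\mathcal C).
\]
For each $a$, the error under $\mu^a$ satisfies $e_n(a)\ge\N(0,I^{-1})(\mathcal C)-F_n(a)-o(1)$, with a bounded remainder. Consequently
\[
\frac1{|A|}\int_A\limsup_ne_n(a)\,da\ge\N(0,I^{-1})(\mathcal C)-\N(0,J^{-1})(\mathcal C)=\tau_p((1+\epsilon)\gamma).
\]
Letting $\epsilon\to0$ proves (i).

\emph{Part (ii).} Suppose that $m_n\le\gamma n$ along a subsequence, for some $\gamma<\infty$. Set $J=(1+\epsilon)\gamma I$ and fix $v\ne0$. Let $\tilde e_n(a)$ be the expected total variation distance between the conditional law of the outputs and $\N(\hat\theta_n+a,I^{-1}/n)^{\otimes K}$. It tends to zero for every $a$, hence in $L^1(A)$. The same $L^1$ convergence holds for $\tilde e_n(\cdot+v/\sqrt n)$ on a smaller ball. So there are an $a$ and a further subsequence along which both $\tilde e_n(a)$ and $\tilde e_n(a+v/\sqrt n)$ vanish.

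Let $Z_n$ collect the $K$ outputs, centered at $\hat\theta_n+a$ and multiplied by $\sqrt n$. In total variation, its law tends to $\Gamma_0=\N(0,I^{-1})^{\otimes K}$ under $\Pb_a$, and to $\Gamma_v=\N(v,I^{-1})^{\otimes K}$ under $\Pb_{a+v/\sqrt n}$.

Fix $L>\gamma$, $\delta>0$ and a bounded measurable $\varphi$. Let $E_n$ be the event that the sampler makes at most $Ln$ calls and the remainder in \eqref{eq:lan} is at most $\delta$ in absolute value. Then $\Pb_a(E_n^c)\le\gamma/L+o(1)$. A change of measure and Jensen's inequality give
\[
\log\E_{a+v/\sqrt n}\,e^{\varphi(Z_n)}\ge\log\Pb_a(E_n)+\E_a\bigl[\varphi(Z_n)+v^\top S_n-\tfrac12v^\top V_nv\bigm|E_n\bigr]-\delta .
\]
Here $\E_aS_n=0$ and $\E_a(v^\top S_n)^2=\E_a(v^\top V_nv)\le v^\top Jv$. In particular,
\[
|\E_a(v^\top S_n\mathbf 1_{E_n})|\le\{v^\top Jv\;\Pb_a(E_n^c)\}^{1/2}.
\]
Let $n\to\infty$, and then $L\to\infty$ and $\delta\to0$. This gives $\Gamma_0\varphi-\log\Gamma_ve^\varphi\le v^\top Jv/2$. The supremum of the left side over $\varphi$ is the Kullback--Leibler divergence between $\Gamma_0$ and $\Gamma_v$, which equals $Kv^\top Iv/2$. Hence $K\le(1+\epsilon)\gamma$, and (ii) follows as $\epsilon\to0$.
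\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{(i) implies (ii).} Run Algorithm~\ref{alg} with $m=n$, $\G_m=\F$ and
\[
r_m=\max\{\Rad_\ell(\F)^{1/2},(\log m)^{-2}\}.
\]
Then \eqref{eq:tuning} holds with $B_m=1$. Take any sequence in $\mathcal E(\F,p,\sigma)$. The score is $f-\mu^*f$, so (c) holds. The Hessian bounds in the proof of Lemma~\ref{lem:expbvm}, and the boundedness of the second $\theta$-derivatives of $(d\mu_\theta/d\nu)^{1/2}$, give (a) with $\omega(t)=C\min(t,1)$. The Hessian bounds also give
\[
(\theta-\theta^*)^\top(\mu_\theta f-\mu^*f)\ge e^{-2\sqrt p}\sigma^2|\theta-\theta^*|^2,
\]
which implies (b), since the coordinates of $f$ belong to $\F$. Proposition~\ref{prop:master} and Lemma~\ref{lem:expbvm} show that $e_n\to0$ along the sequence. This proves (ii), which trivially implies (iii).

\emph{(iii) implies (i).} Assume (iii), suppose that (i) fails, and choose $0<\delta<\limsup_n\Rad_n(\F)/2$. We claim that there are arbitrarily large finite sets $\F'\subset\F$, each with a finitely supported $\nu$, such that
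\begin{equation}\label{eq:packing}
\sd_\nu(f-f')\ge\delta\quad\text{for all distinct }f,f'\in\F'.
\end{equation}
Otherwise, take a maximal such set and add to its members constants from a grid of mesh $\delta$ in $[-2,2]$. For every empirical measure $\nu$, this covers $\F$ by a bounded number of $L^2(\nu)$-balls of radius $2\delta$. The maximal inequality for finite classes would give $\limsup_n\Rad_n(\F)\le2\delta$, a contradiction. After discarding at most one member of $\F'$, we also have $\sd_\nu(f)\ge\delta/2$ on $\F'$.

Take the samplers from (iii) with $\sigma=\delta/2$, and assume $m_n\ge1$. Let $f$ be uniform on a set $\F'$ whose size will be chosen later, and let $\theta^*=0$. The data have law $\nu$ and are independent of $f$. Put
\[
\psi_f=(f-\nu f)/\var_\nu(f),\qquad Z_f=\sqrt n\,\hat\mu_{y_{1:n}}\psi_f .
\]
Run the sampler $n$ times independently on the same data. By (iii) and Lemma~\ref{lem:expbvm}, $\sqrt n$ times the median of the outputs is $Z_f+o_\Pb(1)$, uniformly in $f$ and $\nu$.

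These runs make at most $nm_n$ calls. Let $\tilde f$ be $f$ rounded towards zero on a grid of mesh $1/(n^2m_n)$. Replacing $f$ by $\tilde f$ in the simulator changes the joint law of the runs by $O(1/n)$ in total variation. The new simulator can be implemented by drawing $x\sim\nu$ and accepting it with probability $e^{\theta\tilde f(x)-1}\ge e^{-2}$. Choose $M$, depending only on $n$ and $m_n$, so that $M$ proposals suffice with probability at least $1-1/n$. Let $W=(x_i,\tilde f(x_i))_{i\le M}$. We have constructed a randomized function $Z$ of $(y_{1:n},W)$ such that $Z-Z_f=o_\Pb(1)$.

Let $f'$ be a conditionally independent copy of $f$ given $W$, drawn independently of the data and of the randomization. Then $(Z,y_{1:n},f')$ has the same law as $(Z,y_{1:n},f)$. Consequently,
\begin{equation}\label{eq:contra}
Z_f-Z_{f'}=o_\Pb(1).
\end{equation}
Given $x_{1:M}$, the labels in $W$ split $\F'$ into at most $(2n^2m_n+1)^M$ groups, and $f'$ is uniform on the group of $f$. Hence $\Pb(f=f')\le(2n^2m_n+1)^M/|\F'|$. Choose $\F'$, for each $n$, so large that this tends to zero. When $f\ne f'$, expanding the squares and using \eqref{eq:packing} gives
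\[
\sd_\nu(\psi_f-\psi_{f'})=\frac{\sd_\nu(f-f')}{\sd_\nu(f)\sd_\nu(f')}\ge\delta .
\]
The function $\psi_f-\psi_{f'}$ is centered and bounded by $16/\delta^2$, and the data are independent of $(f,f')$. The Berry--Esseen theorem therefore contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:miss}]
On $[-1,1]$, the map $\theta\mapsto\mu_\theta f$ has derivative in $[e^{-2}/64,1]$. Since $|\mu^*f-\nu f|\le\varepsilon\le10^{-3}$, there is a $\theta^*$ with $|\theta^*|\le1/2$ and $\mu_{\theta^*}f=\mu^*f$. Thus Lemma~\ref{lem:expbvm} applies throughout $\mathcal M(d,\varepsilon)$. In both parts, we split $[0,1]^d$ into $k^d$ cubes $A_j$ of side $1/k$.

\emph{Part (i).} We compare two mixtures with shared random signs, as in the lower bounds of \citet{robins}. Assume $m_n\ge1$. Since $m_n=o(n^{d/2})$, we can choose integers $k$ and $M$ with
\begin{equation}\label{eq:choice}
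k=o(\sqrt n),\qquad M/m_n\to\infty,\qquad nM/k^{d+2}\to0 .
\end{equation}
Fix a nonzero smooth function $\phi$, supported in the open unit cube, bounded by one and orthogonal to all affine functions. Let $\phi_j$ be its copy on $A_j$, obtained by rescaling the argument. For $\zeta\in\{-1,1\}^{k^d}$, set
\[
h_\zeta=\sum_j\zeta_j\phi_j,\qquad f_\zeta(x)=x_1/2+\delta h_\zeta(x),\qquad d\mu^*_\pm=(1\pm\varepsilon h_\zeta)\,d\nu ,
\]
where $\delta=c/k$. For a small constant $c$, we have $f_\zeta\in\F_{\rm Lip}$, $\var_\nu(f_\zeta)\ge1/48$ and $8\delta\le1/2$. Moreover,
\[
(\mu_\pm^*-\nu)f_\zeta=\pm\varepsilon\delta\int\phi^2,
\]
so $\pm\sqrt n\,\theta^*\to\infty$. By Lemma~\ref{lem:expbvm}, the sign of the output identifies the sign $\pm$ with error probability at most $\sup_{\mathcal M(d,\varepsilon)}e_n+o(1)$. It remains to show that, for uniform $\zeta$, no test of this sign is asymptotically better than guessing.

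We first remove the adaptivity of the calls. Given $\zeta$, let $W$ consist of $M$ independent pairs $(x,b)$, independent of the data. Here $x\sim\nu$, and the label $b\in\{-1,1\}$ has mean $8\delta\zeta_j$ when $x\in A_j$. For $x\in A_j$ and $|\theta|\le1$, write
\[
\tfrac12e^{\theta f_\zeta(x)-1}=\alpha+\beta\zeta_j ,
\]
where $\alpha\in[e^{-2}/2,1/2]$ and $|\beta|\le\delta/2$ are known functions of $(\theta,x)$. The number $\alpha+\beta b/(8\delta)$ lies in $[0,1]$. Accepting $x$ with this probability produces a draw from $\mu_\theta$, using at most $2e^2$ pairs on average. By Markov's inequality and \eqref{eq:choice}, the sampler can be run from $(y_{1:n},W)$ with probability tending to one.

For densities $P$ and $Q$, put $H^2=\int(\sqrt P-\sqrt Q)^2$ and $\mathcal T=\int(P-Q)^2/(P+Q)$. Then $H^2\le\mathcal T\le2H^2$, and $H^2$ is subadditive over products. The number $n_j$ of observations in $A_j$ has mean $n/k^d$, and the allocation of observations to cubes does not depend on $\zeta$ or on the sign $\pm$. Let $P_j^\pm$ be the law of $n_j$ independent points in $A_j$ with density proportional to $1\pm\varepsilon\phi_j$. Given the allocation, the observations in $A_j$ have law $(P_j^++P_j^-)/2$ under either hypothesis, independently over cubes. Given the data, the $\zeta_j$ are independent with means $\pm a_j$, where $a_j=(P_j^+-P_j^-)/(P_j^++P_j^-)$ is evaluated at the observations in $A_j$. Hence
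\[
\E a_j^2=\tfrac12\E\,\mathcal T(P_j^+,P_j^-)\le\E\,H^2(P_j^+,P_j^-)\le2\varepsilon^2n/k^d .
\]
Condition on the data and on the locations $x$ in $W$, whose joint law is the same under both hypotheses. The labels are then independent over cubes. Let $M_j$ be the number of pairs in $A_j$, and let $R_j^\pm$ be the law of $M_j$ independent signs with mean $\pm8\delta$. The labels in $A_j$ have law
\[
\tfrac12(1\pm a_j)R_j^++\tfrac12(1\mp a_j)R_j^- .
\]
The $\mathcal T$-divergence between these two laws is $a_j^2\,\mathcal T(R_j^+,R_j^-)\le Ca_j^2M_j\delta^2$. Since $M_j$ is independent of the data and has mean $M/k^d$, the two laws of $(y_{1:n},W)$ satisfy
\[
H^2\le C\delta^2\sum_j\E a_j^2\;\E M_j\le CnM/k^{d+2}\to0 .
\]
The two error probabilities of any test thus sum to at least $1-o(1)$, which proves (i).

\emph{Part (ii).} Take any sequence in $\mathcal M(d,\varepsilon)$. Set $k=\lceil\sqrt n\log n\rceil$ and make $M=\lceil k^d(\log n)^2\rceil$ calls at $\theta=1$. Let $M_j$ be the number of answers in $A_j$, and put $w_j=\mu_1(A_j)\in[e^{-2}k^{-d},e^2k^{-d}]$. With $\mathsf h(i)=\sum_{1\le l\le i}1/l$, define
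\[
g(x)=\mathsf h(M_j)-\mathsf h(M)+d\log k,\qquad x\in A_j .
\]
Harmonic numbers nearly remove the bias of the logarithm, as in entropy estimation \citep{grassberger}. Indeed, from $\mathsf h(i)=\int_0^1(1-t^i)/(1-t)\,dt$ we obtain, for large $n$,
\[
\E\,\mathsf h(M_j)-\mathsf h(M)-\log w_j=\int_0^{1-w_j}\frac{t^M}{1-t}\,dt\in[0,e^{-Mw_j}].
\]
Let $f_0=f-\Lambda(1)$. Since $f$ is Lipschitz, $d\log k+\log w_j=f_0+O(1/k)$ on $A_j$. Together with Chernoff's bound and a union bound over cubes, this gives
\begin{equation}\label{eq:g}
\|\E g-f_0\|_\infty=o(n^{-1/2}),\qquad\|g-f_0\|_\infty=O_\Pb((\log n)^{-1/2}).
\end{equation}
Put $c_j=(\hat\mu_{y_{1:n}}-\mu_{\theta^*})(A_j)$. Then $\E\sum_jc_j^2\le C(n^{-1}+k^{-d})\le C/n$. Adding a simulated point to a cube $A_j$ that holds $M_j'$ points changes $\sum_jc_j\mathsf h(M_j)$ by $c_j/(M_j'+1)$. For $M_j'\sim\mathrm{Bin}(M-1,w_j)$, we have $\E(M_j'+1)^{-2}\le2/(Mw_j)^2$. The Efron--Stein inequality therefore gives
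\[
\var\Bigl(\sum_jc_j\mathsf h(M_j)\Bigm|y_{1:n}\Bigr)\le\sum_j\frac{2c_j^2}{Mw_j}=O_\Pb\Bigl(\frac1{n(\log n)^2}\Bigr).
\]
Combining this with the first bound in \eqref{eq:g} yields
\begin{equation}\label{eq:gdelta}
(\hat\mu_{y_{1:n}}-\mu_{\theta^*})g=(\hat\mu_{y_{1:n}}-\mu_{\theta^*})f+o_\Pb(n^{-1/2}).
\end{equation}

The distributions $d\tilde\mu_\theta\propto e^{\theta g}d\nu$ are known to the sampler. Let $\theta_0$ minimize $|\tilde\mu_\theta g-\hat\mu_{y_{1:n}}g|$ over $[-1,1]$, and set
\[
\hat I=\var_{\tilde\mu_{\theta_0}}(g)+1/n,\qquad\psi=g/\hat I,\qquad\bar\psi=\hat\mu_{y_{1:n}}\psi,\qquad r=(\log n)^{-1/4}.
\]
By \eqref{eq:g} and the lower bound on the derivative of $\theta\mapsto\mu_\theta f$, we have $|\theta_0-\theta^*|=o_\Pb(r)$. It follows that $\hat I=I+o_\Pb(1)$ and $\|\psi-f_0/I\|_\infty=o_\Pb(1)$. Inequality \eqref{eq:expand} then gives \eqref{eq:lin} with $\Sigma=1/I$ and $\eta=o_\Pb(1)$. By \eqref{eq:gdelta}, $\theta^*+\Delta=\hat\theta_n+o_\Pb(n^{-1/2})$.

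Run Step 3 of Algorithm~\ref{alg} with these inputs and $T=m=n$. Lemma~\ref{lem:refine}, applied conditionally as in Proposition~\ref{prop:master}, and Lemma~\ref{lem:expbvm} give $e_n\to0$. The total number of calls is $M+n=O(n^{d/2}(\log n)^{d+2})$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Armstrong(2022)]{armstrong}
Armstrong, T.~B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

\bibitem[Beaumont et~al.(2002)]{beaumont}
Beaumont, M.~A., Zhang, W. and Balding, D.~J. (2002). Approximate Bayesian computation in population genetics. \emph{Genetics} \textbf{162} 2025--2035.

\bibitem[Bernton et~al.(2019)]{bernton}
Bernton, E., Jacob, P.~E., Gerber, M. and Robert, C.~P. (2019). Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. Ser. B} \textbf{81} 235--269.

\bibitem[Charnock et~al.(2018)]{charnock}
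Charnock, T., Lavaux, G. and Wandelt, B.~D. (2018). Automatic physical inference with information maximizing neural networks. \emph{Phys. Rev. D} \textbf{97} 083004.

\bibitem[Fearnhead and Prangle(2012)]{fearnhead}
Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation: Semi-automatic approximate Bayesian computation. \emph{J. R. Stat. Soc. Ser. B} \textbf{74} 419--474.

\bibitem[Forneron and Ng(2018)]{forneron}
Forneron, J.-J. and Ng, S. (2018). The ABC of simulation estimation with auxiliary statistics. \emph{J. Econometrics} \textbf{205} 112--139.

\bibitem[Frazier(2020)]{frazier20}
Frazier, D.~T. (2020). Robust and efficient approximate Bayesian computation: A minimum distance approach. arXiv:2006.14126.

\bibitem[Frazier et~al.(2024)]{frazier24}
Frazier, D.~T., Kelly, R., Drovandi, C. and Warne, D.~J. (2024). The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.

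\bibitem[Frazier et~al.(2018)]{frazier18}
Frazier, D.~T., Martin, G.~M., Robert, C.~P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika} \textbf{105} 593--607.

\bibitem[Gallant and Long(1997)]{gallant}
Gallant, A.~R. and Long, J.~R. (1997). Estimating stochastic differential equations efficiently by minimum chi-squared. \emph{Biometrika} \textbf{84} 125--141.

\bibitem[Gerber and Polyanskiy(2024)]{gerber}
Gerber, P.~R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. \emph{IEEE Trans. Inform. Theory} \textbf{70}.

\bibitem[Gouri\'eroux et~al.(1993)]{gmr}
Gouri\'eroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. \emph{J. Appl. Econometrics} \textbf{8} S85--S118.

\bibitem[Grassberger(2003)]{grassberger}
Grassberger, P. (2003). Entropy estimates from insufficient samplings. arXiv:physics/0307138.

\bibitem[Kaji et~al.(2023)]{kaji}
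Kaji, T., Manresa, E. and Pouliot, G. (2023). An adversarial approach to structural estimation. \emph{Econometrica} \textbf{91} 2041--2063.

\bibitem[Lai and Robbins(1979)]{lai}
Lai, T.~L. and Robbins, H. (1979). Adaptive design and stochastic approximation. \emph{Ann. Statist.} \textbf{7} 1196--1221.

\bibitem[Legramanti et~al.(2022)]{lda}
Legramanti, S., Durante, D. and Alquier, P. (2022). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. arXiv:2206.06991.

\bibitem[Li and Tang(2026)]{litang}
Li, R. and Tang, R. (2026). Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031.

\bibitem[Li and Fearnhead(2018a)]{lifa}
Li, W. and Fearnhead, P. (2018a). On the asymptotic efficiency of approximate Bayesian computation estimators. \emph{Biometrika} \textbf{105} 285--299.

\bibitem[Li and Fearnhead(2018b)]{lifb}
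Li, W. and Fearnhead, P. (2018b). Convergence of regression-adjusted approximate Bayesian computation. \emph{Biometrika} \textbf{105} 301--318.

\bibitem[Nguyen(2026)]{nguyen}
Nguyen, H.~D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

\bibitem[Park et~al.(2016)]{park}
Park, M., Jitkrittum, W. and Sejdinovic, D. (2016). K2-ABC: Approximate Bayesian computation with kernel embeddings. In \emph{AISTATS} 398--407.

\bibitem[Robins et~al.(2009)]{robins}
Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} \textbf{3} 1305--1321.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wainwright(2019)]{wainwright}
Wainwright, M.~J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

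\end{thebibliography}
\end{document}
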